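# MASA: One Watermark for Every Semantic Clustering, at a Price Quadratic in the Embedding Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Semantic watermarks for large language models (LLMs) fix a clustering of the embedding space and resist rewrites that stay within its clusters. However, an attacker may follow a different clustering. We ask how long a text must be for one distortion-free, model-agnostic watermark to resist every clustering in a family. For $m$ nearest-centroid clusterings of $V$ tokens in dimension $d$, the worst-case answer is $\Theta(\min\{m,d^2,V\})$ tokens per nat of evidence. Here the number of clusters is fixed, and each cluster has next-token probability bounded below. Our algorithm, MASA, attains the $d^2$ bound with one key bit per token, and its generator never sees a clustering. The matching converse covers all sequence-level schemes. It shows that the texts flagged by a sufficiently robust watermark give rise to a finite-field Kakeya set.

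## 1. Introduction

An LLM watermark couples generated text with a secret key (Kirchenbauer et al., 2023; Kuditipudi et al., 2024). To survive synonym substitution, PASA (Ai and He, 2026) partitions the token embeddings by $K$-means and embeds its signal in the cluster labels. The resulting **semantic map** $f$ plays two roles in their theory: it is the designer's tool, and it defines what the attacker may do.

These roles need not agree. Another initialization of $K$-means can give another map, and a paraphraser has its own notion of which tokens are interchangeable. This raises a question: *can a text be watermarked first and the semantic map be chosen afterwards, and at what cost in length?*

Existing optimality results treat one fixed map or perturbation graph (Huang et al., 2023; He et al., 2025; Ai and He, 2026). Giving each candidate map its own part of the text multiplies the length by the number of maps, which can be exponential in $d$. The single-map converse does not grow with the family at all. We close this gap, and review further work in Appendix A.

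Our contributions are the following.

- We determine the worst-case price of an unknown semantic map up to constants, jointly in the family size, the embedding dimension and the vocabulary size.
- We give **MASA**, a **M**ap-**A**gnostic watermark under **S**emantic-invariant **A**ttacks. Its length guarantee is non-asymptotic and involves neither the number of maps nor the vocabulary size.
- We prove a converse that holds even when the generator plans the whole text in advance. In the worst case, such planning gains only a constant factor over token-by-token sampling.

## 2. A Theoretical Framework for Map-Agnostic Watermarking

Logarithms are natural, and $\mathrm{kl}(a\|b)$ is the binary relative entropy.

**Semantic Maps.** Let $\mathcal V$ be a vocabulary of size $V$, embedded by unit vectors $\phi(x)\in\mathbb R^d$. A map $f:\mathcal V\to[K]$ is *linear* if there is a matrix $C\in\mathbb R^{K\times d}$ such that $f(x)$ indexes the unique largest coordinate of $C\phi(x)$ for every $x$.

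Linear maps and nearest-centroid maps coincide up to one extra dimension. In one direction, the extra coordinate carries the offsets $-\|c_k\|^2/2$ of the centroids, perturbed to break ties. In the other, it equalizes the norms of the rows. Thus every output of $K$-means is covered.

We normalize $C$ so that its rows sum to zero and $\|C\|_F=1$. Its *margin* is $\min_x\|C\phi(x)\|_2\in(0,1]$. For $b$-bit integer data, the logarithm of the inverse margin is $O(b+\log(Kd))$.

**Next-Token Distributions.** A model $Q$, which includes the prompt, has next-token distributions $Q_t=Q(\cdot\mid x^{t-1})$. Write $Q_t^f(k)=Q_t(f^{-1}(k))$. A step is *$\delta$-spread for $f$* if $\min_kQ_t^f(k)\ge\delta$. A model is $\delta$-spread for $f$ if every step of every possible output is. For $K=2$, this says that PASA's overflow state has no mass at threshold $1-\delta$.

**Watermark Embedding.** A *scheme* has a key law $P_\zeta$ and detectors $\gamma_f(x^T,\zeta)\in\{0,1\}$, one for each $f$ in a family $\mathcal F$. None of these may depend on $Q$, although a detector may contain any fixed surrogate model. For each $Q$, the generator chooses one coupling of $X^T\sim Q$ with $\zeta\sim P_\zeta$. This distortion-free coupling must serve all $f\in\mathcal F$.

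The restriction on the key is essential. Without it, the key could store the text.

**Watermark Detection under Semantic-Invariant Attacks.** Let $\mathcal B_f(x^T)=\{\tilde x^T:f(\tilde x_t)=f(x_t)\text{ for all }t\}$. Following Ai and He, the false-alarm (FA) and miss-detection (MD) errors are

$$
\beta_0^f=\max_{x^T}\ \mathbb E\max_{\tilde x^T\in\mathcal B_f(x^T)}\gamma_f(\tilde x^T,\zeta),\qquad
\beta_1^f=\mathbb E\max_{\tilde x^T\in\mathcal B_f(X^T)}\bigl(1-\gamma_f(\tilde x^T,\zeta)\bigr).
$$

**Optimization Problem.** Let $T^*(\mathcal F,\alpha)$ be the least length at which some scheme satisfies both conditions below for every $f\in\mathcal F$:

- $\beta_0^f\le\alpha$;
- $\beta_1^f\le1/3$ on every model that is $\delta$-spread for $f$.

The *price*, in tokens per nat, is

$$
\tau(m,d,V)=\sup_{\phi,\mathcal F}\ \limsup_{\alpha\to0}\frac{T^*(\mathcal F,\alpha)}{\log(1/\alpha)},
$$

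where $\mathcal F$ ranges over families of at most $m$ linear maps.

An auditor who does not know the attacker's map can run every $\gamma_f$ at level $\alpha/|\mathcal F|$. This flags unmodified human text with probability at most $\alpha$, at the same price. Our converse uses only this weaker FA requirement.

## 3. Theoretical Foundations and Algorithm

### 3.1 Theoretical Foundations

**The Price of an Unknown Map.**

**Theorem 1.** *Fix $K\ge2$ and $0<\delta\le1/(2K)$. For all $m\ge1$, $d\ge2$ and $V\ge K$,*

$$
\tau(m,d,V)=\Theta\bigl(\min\{m,\ d^2,\ V\}\bigr),
$$

*with constants depending only on $K$ and $\delta$.*

The proof is in Appendix D. Suppose that the vocabulary is large. Up to about $d^2$ maps, dividing the text among them is optimal in the worst case. Beyond that point, all further maps together cost only a constant factor.

**A Converse for All Sequence-Level Schemes.** Let $q\ge K$ be a prime power, let $r\ge1$, and let $\pi:\mathbb F_q\to[K]$ be onto. Define

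$$
\mathcal V=\mathbb F_q^r\times\mathbb F_q,\qquad f_a(z,j)=\pi\bigl(j+\langle a,z\rangle\bigr)\quad(a\in\mathbb F_q^r).\tag{1}
$$

For a prompt $Z\in\mathbb F_q^{T\times r}$ with rows $Z_t$, the model $Q^Z$ emits the tokens $(Z_t,J_t)$, where the $J_t$ are independent and uniform. This model is $(1/q)$-spread for every $f_a$.

**Theorem 2 (Kakeya Converse).** *Suppose that a scheme has FA error at most $\alpha$ and MD error at most $\beta$ for all maps (1) and all models $Q^Z$, where $0<\alpha<1-\beta$. Then*

$$
T\log\Bigl(1+\frac{q-1}{q^r}\Bigr)\ \ge\ \mathrm{kl}(1-\beta\,\|\,\alpha).\tag{2}
$$

*For even $r$, the $q^r$ maps (1) are all linear in one embedding of dimension $q(2q^{r/2}-1)$.*

The proof is in Appendix B. As $a$ varies, the attacked texts $J+Za$ sweep out an affine subspace. The prompt fixes its direction, and the generator can only choose the translate. A robust detector must therefore flag most of a translate in every direction, which forces it to flag many texts.

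The argument uses distortion-freeness only to exclude tokens of probability zero. It also applies to a detector that knows the LLM exactly but does not know the prompt.

### 3.2 Algorithm Design

Fix an FA level $\alpha$ and a lower bound $\mu\in(0,1]$ on the margin. To accommodate nearly deterministic steps, any fixed rule depending on $Q_t$ may declare a step *idle*. The other steps are *active*, and $p\in(0,1]$ is a lower bound on their fraction. By default all steps are active and $p=1$. Set

$$
L=\Bigl\lceil\log\frac1{\alpha\mu}\Bigr\rceil+3,\qquad \eta=\frac{12dL}{pT},\qquad H=\sqrt{\frac{2T\log(2eK)}{L}}.
$$

The key consists of independent uniform signs $\zeta_1,\dots,\zeta_T$.

#### 3.2.1 Watermark Embedding

**(G1) A Private Random Score.** Let $\mathrm{clip}$ truncate to $[-4,4]$, and let $\mathrm{tail}(y)=y-\mathrm{clip}(y)$. Put $\sigma^2=\mathbb E\,\mathrm{tail}(N(0,1))^2$. Take independent centered Gaussian fields $g_0,g_1,\dots$ on the unit sphere, with covariances

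$$
\mathbb E\,g_0(u)g_0(v)=\langle u,v\rangle,\qquad
\mathbb E\,g_{j+1}(u)g_{j+1}(v)=\sigma^{-2}\,\mathbb E\bigl[\mathrm{tail}(g_j(u))\,\mathrm{tail}(g_j(v))\bigr].
$$

Each $g_j(u)$ is standard normal. With $R=\lceil\log_2T\rceil$, define

$$
\theta(u)=\frac18\sum_{j=0}^R2^{-j}\,\mathrm{clip}(g_j(u))\in[-1,1].
$$

This score is independent of the key, and is sampled only at the points where it is needed. It is a bounded substitute for a random linear function, with each layer making up for the clipping of the previous one.

**(G2) Current Embedding.** Starting from $A_1=I_d$, let $u_t(x)=A_t^{-1}\phi(x)/\|A_t^{-1}\phi(x)\|_2$.

**(G3) Sampling.** With $\bar\theta_t=\sum_xQ_t(x)\theta(u_t(x))$, draw $X_t=x$ with probability

$$
Q_t(x)\Bigl(1+\frac{\zeta_t}{2}\bigl(\theta(u_t(x))-\bar\theta_t\bigr)\Bigr).\tag{3}
$$

**(G4) Rescaling.** Let $\Sigma_t=\sum_xQ_t(x)u_t(x)u_t(x)^\top$ on active steps and $\Sigma_t=0$ on idle steps. Set $A_{t+1}=A_t(I+\eta\Sigma_t)^{1/2}$.

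Step (G4) shrinks the directions that the model has been using. Boundaries that were barely visible then become prominent, while every linear map stays linear.

#### 3.2.2 Watermark Detection

**(D1) Cluster Walk.** Given $f$, form $W_t=\sum_{s\le t}\zeta_s\,e_{f(x_s)}\in\mathbb R^K$, where $e_k$ is the $k$th basis vector.

**(D2) Scoring.** Flag the text if $\|W\|_{(L)}\ge4LH$, where

$$
\|W\|_{(L)}=\max_{0\le a_1\le b_1\le\dots\le a_L\le b_L\le T}\ \sum_{i=1}^L\|W_{b_i}-W_{a_i}\|_\infty .
$$

This seminorm can be computed by dynamic programming. The detector reads only the cluster labels and the key.

**Theorem 3 (Guarantee for MASA).** *There is an absolute constant $C_0$ such that the following holds whenever*

$$
T\ \ge\ C_0\,K\log K\cdot\frac{d^2L}{(p\delta)^2}.
$$

*MASA is distortion-free, and $\beta_0^f\le\alpha$ for every $f$. Moreover, let $f$ be linear with margin at least $\mu$. Suppose that, along every possible output, at least $pT$ steps are active and at most $pT/(24d)$ active steps fail to be $\delta$-spread for $f$. Then $\beta_1^f\le1/3$.*

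The proof is in Appendix C. On $\delta$-spread models, $k$ independent consecutive runs give MD error at most $3^{-k}$ and FA error at most $k\alpha$.

## 4. A Numerical Illustration

Take PASA's default $K=4$, and set $q=4$ and $r=6$ in Theorem 2. This gives $16{,}384$ tokens in dimension $508$, with $4{,}096$ clusterings. Under each model $Q^Z$, every cluster of every clustering has probability exactly $1/4$ at every step.

Suppose that we want 90% detection at 1% FA. If the clustering is known in advance, **four tokens** suffice: the key names four cluster labels, and $4^{-4}<0.01$. If it is chosen afterwards, (2) shows that every scheme needs **more than 5,200 tokens**.

## 5. Conclusion

The semantic map can be chosen after generation. For nearest-centroid maps of a fixed embedding, the worst-case cost is quadratic in the dimension, unless the family or the vocabulary is smaller than that. An online sampler attains this cost, and the Kakeya converse rules out an improvement by sequence-level design.

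## 6. Limitations

First, the converse concerns a constructed embedding. Real embeddings, or fixed points of the $K$-means iteration, may be cheaper. The constant $C_0$ is very large, the dependence on $K$ and $\delta$ is not claimed to be tight, and we report no experiments.

Second, the spread condition is stronger than a lower bound on semantic entropy. Theorem 3 allows many idle steps but only a few map-dependent exceptions.

Third, the attacks preserve token positions, and each text uses a fresh key.

## Impact Statement

Robustness proved for one clustering need not extend to others. Claims about semantic watermarks should state the family of maps that they cover.

## References

- Ai, Z., He, H. (2026). PASA: A principled embedding-space watermarking approach for LLM-generated text under semantic-invariant attacks. arXiv:2605.10977.
- Dadush, D., Végh, L., Zambelli, G. (2020). Rescaling algorithms for conic feasibility. *Math. Oper. Res.* 45.
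- Dathathri, S., et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature* 634.
- Dvir, Z. (2009). On the size of Kakeya sets in finite fields. *J. Amer. Math. Soc.* 22.
- Dvir, Z., Kopparty, S., Saraf, S., Sudan, M. (2013). Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.* 42.
- Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65.
- He, H., Liu, Y., Wang, Z., Mao, Y., Bu, Y. (2025). Theoretically grounded framework for LLM watermarking: A distribution-adaptive approach. arXiv:2410.02890.
- Hoberg, R., Rothvoss, T. (2017). An improved deterministic rescaling for linear programming algorithms. *IPCO*.
- Hou, A., et al. (2024). k-SemStamp: A clustering-based semantic watermark for detection of machine-generated text. *Findings of ACL*.
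- Huang, B., et al. (2023). Towards optimal statistical watermarking. arXiv:2312.07930.
- Khisti, A., Erez, U., Lapidoth, A., Wornell, G. (2007). Carbon copying onto dirty paper. *IEEE Trans. Inf. Theory* 53.
- Kirchenbauer, J., et al. (2023). A watermark for large language models. *ICML*.
- Kopparty, S., Lev, V., Saraf, S., Sudan, M. (2011). Kakeya-type sets in finite vector spaces. *J. Algebraic Combin.* 34.
- Kuditipudi, R., Thickstun, J., Hashimoto, T., Liang, P. (2024). Robust distortion-free watermarks for language models. *TMLR*.
- Li, X., Ruan, F., Wang, H., Long, Q., Su, W. (2025). A statistical framework of watermarks for large language models. *Ann. Statist.* 53.
- Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.
- Sherstov, A. (2008). Halfspace matrices. *Comput. Complexity* 17.
- Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376.
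- Yossef, A., Patashnik, O., Zamir, O. (2026). Distortion-free semantic watermarks for black-box generative models. arXiv:2611.23208.

## Appendix A. Related Works

**LLM Watermarking.** Ai and He (2026), extending He et al. (2025), find the optimal MD error for one semantic map with a model-dependent key. Huang et al. (2023) study model-agnostic keys and, separately, a given perturbation graph. Hou et al. (2024) cluster sentence embeddings. The scheme of Yossef et al. (2026) works with any semantic encoder, but its generator and detector share one partition. We know of no earlier bounds for a partition chosen after generation.

Rule (3) has the form of one tournament layer of Dathathri et al. (2024). For $K=2$, our spread condition is the regularity condition of Li et al. (2025), applied to clusters.

**Geometry.** Changing coordinates to obtain average margin $1/d$ is due to Forster (2002). Sherstov (2008) used this to bound the statistical-query dimension of halfspaces by $O(d^2)$. Step (G4) and its determinant potential adapt the multi-rank rescaling of Dadush et al. (2020) and Hoberg and Rothvoss (2017). Our additional point is that the detector need not know the rescaling, because its motion is bounded by the signal it creates.

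Lemma 3 is a Grothendieck-type statement in the spirit of Maurey (1974), proved by the familiar device of iterated truncation. The quadratic exponents in Lemma 1 follow Strassen's (1987) degeneration of matrix multiplication.

**Converses.** Our hard instance resembles multicasting with interference known to the sender (Khisti et al., 2007). Here the $q^r$ interference sequences are generated by only $r$ independent ones. We handle this dependence through the Kakeya bound of Kopparty et al. (2011), which builds on Dvir (2009) and Dvir et al. (2013).

## Appendix B. Proof of Theorem 2

We use the following published result.

**Kakeya bound** (Kopparty et al., 2011). *Let $n\ge r\ge1$. If $S\subseteq\mathbb F_q^n$ contains a translate of every $r$-dimensional linear subspace, then $|S|\ge\bigl(1+(q-1)q^{-r}\bigr)^{-n}q^n$.*

**Step 1: Flagged sets.** For $y\in\mathbb F_q^T$, let $x(y)$ be the text with tokens $(0,y_t)$. Put

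$$
S_a(\zeta)=\{y:\gamma_{f_a}(x(y),\zeta)=1\}.
$$

The FA constraint gives $\Pr(y\in S_a(\zeta))\le\alpha$ for every $y$. The output of $Q^Z$ has the same $f_a$-labels as $x(J+Za)$. Hence, under the generator's coupling for $Q^Z$,

$$
\Pr\bigl(J+Za\in S_a(\zeta)\bigr)\ge1-\beta\quad\text{for every }a.\tag{4}
$$

**Step 2: Repetition.** Fix $\xi\in(\alpha,1-\beta)$. Take $\ell$ independent keys $\zeta^{(1)},\dots,\zeta^{(\ell)}$, with $\ell$ large, and let $n=T\ell$. Let $S\subseteq(\mathbb F_q^T)^\ell$ consist of those $(y^{(1)},\dots,y^{(\ell)})$ for which there is an $a$ with $y^{(i)}\in S_a(\zeta^{(i)})$ for at least $\xi\ell$ indices $i$. By the Chernoff bound,

$$
\mathbb E|S|\le q^{n+r}e^{-\ell\,\mathrm{kl}(\xi\|\alpha)}.
$$

Fix an $r$-dimensional subspace of $\mathbb F_q^n$ and a basis matrix $Z\in\mathbb F_q^{n\times r}$ for it. Split $Z$ into $\ell$ prompts of $T$ rows each. Run the generator independently on the $i$th prompt with key $\zeta^{(i)}$. This is possible because the key law does not depend on the prompt. Concatenate the resulting choices into $J\in\mathbb F_q^n$.

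By (4), Hoeffding's inequality and a union bound over $a$, the whole translate $\{J+Za:a\in\mathbb F_q^r\}$ lies in $S$ with probability at least $1-q^re^{-2\ell(1-\beta-\xi)^2}$.

The expected fraction of subspaces with no translate in $S$ therefore tends to zero as $\ell\to\infty$. By Markov's inequality, we can fix the keys so that $|S|\le2q^{n+r}e^{-\ell\,\mathrm{kl}(\xi\|\alpha)}$ and at least half of the subspaces have a translate in $S$.

**Step 3: All directions.** Apply $N=\lfloor nr\log_2q\rfloor+1$ independent uniform elements of $\mathrm{GL}_n(\mathbb F_q)$ to $S$. The group is transitive on $r$-dimensional subspaces. So a given subspace has a translate in none of the images with probability at most $2^{-N}<q^{-nr}$.

There are at most $q^{nr}$ subspaces. Thus, for some choice of the $N$ elements, the union of the images contains a translate of each one. The Kakeya bound gives

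$$
\bigl(1+(q-1)q^{-r}\bigr)^{-T\ell}\le2Nq^re^{-\ell\,\mathrm{kl}(\xi\|\alpha)}.
$$

Take logarithms and divide by $\ell$. Since $N=O(\ell)$, letting $\ell\to\infty$ and then $\xi\uparrow1-\beta$ proves (2).

**Step 4: The embedding.** The last claim of the theorem is the case $h=1$ of the next lemma.

**Lemma 1.** *Let $r=2s$, let $h$ divide $s$, and put $b=q^{s/h}$. The maps (1) are linear in a common embedding of dimension $q(2b-1)^h$, with margin at least $(2h)^{-2hb^2}/(60\sqrt q)$.*

*Proof.* Write $a=(a_1,a_2)$ and $z=(z_1,z_2)$, with halves in $\mathbb F_q^s$. Fix a bijection $\iota:\mathbb F_q^s\to\{0,\dots,b-1\}^h$, and extend $\iota^{-1}$ by zero to all of $\mathbb Z^h$. Let $w=1/(2h)$. Then

$$
\sum_{y\in\mathbb Z^h}w^{2\|y\|^2}\le\Bigl(1+\frac{2w^2}{1-w^2}\Bigr)^h\le e^{2/3}<1.95.\tag{5}
$$

Index the coordinates by $(i,v)\in\{0,\dots,2b-2\}^h\times\mathbb F_q$. Before normalization, set

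$$
\begin{aligned}
\phi(z,j)_{(i,v)}&=w^{\|i-2\iota(z_2)\|^2}\,\mathbf 1\bigl\{v=j+\langle\iota^{-1}(i-\iota(z_2)),z_1\rangle\bigr\},\\
C^a_{k,(i,v)}&=w^{\|i-2\iota(a_1)\|^2}\,\mathbf 1\bigl\{\pi\bigl(v+\langle a_2,\iota^{-1}(i-\iota(a_1))\rangle\bigr)=k\bigr\}.
\end{aligned}
$$

Let $i^*=\iota(a_1)+\iota(z_2)$ and $w_*=w^{2\|\iota(a_1)-\iota(z_2)\|^2}$. By the parallelogram law, each $i$ contributes $w_*w^{2\|i-i^*\|^2}$ to exactly one coordinate of $C^a\phi(z,j)$. The index $i^*$ contributes $w_*$ to the coordinate

$$
\pi\bigl(j+\langle a_1,z_1\rangle+\langle a_2,z_2\rangle\bigr)=f_a(z,j).
$$

By (5), all other indices together contribute less than $0.95w_*$. So this coordinate exceeds every other by at least $0.05w_*$.

After the rows of $C^a$ are centered, the score vector has norm at least $0.05w_*/\sqrt2$. Also, (5) gives $\|\phi(z,j)\|^2<2$ and $\|C^a\|_F^2<2q$. Since $w_*\ge w^{2hb^2}$, the margin bound follows. ∎

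## Appendix C. Proof of Theorem 3

### C.1 Distortion and FA Error

The weights in (3) are nonnegative and sum to one. Given $\theta$ and the past, their average over $\zeta_t$ is $Q_t$. Hence $X^T\sim Q$, and **$X^T$ is independent of $\theta$**.

For $C_0$ large enough, the length assumption ensures $\eta\le1$ and $H\ge1$.

**Lemma 2.** *If $W$ is an $\mathbb R^K$-valued martingale with $\|W_t-W_{t-1}\|_\infty\le1$, then $\Pr(\|W\|_{(L)}\ge4LH)\le e^{-L}$.*

*Proof.* Let $t_0=0$, and let $t_i$ be the first time after $t_{i-1}$ at which $\|W_t-W_{t_{i-1}}\|_\infty\ge H$. If $t_L\le T$, then for some signs $\epsilon_i$ and coordinates $k_i$,

$$
\sum_{i=1}^L\epsilon_i\,(W_{t_i\wedge T}-W_{t_{i-1}\wedge T})_{k_i}\ge LH.
$$

For fixed signs and coordinates, the left side is the final value of a martingale with $T$ increments bounded by one. Azuma's inequality gives

$$
\Pr(t_L\le T)\le(2K)^Le^{-L^2H^2/(2T)}=e^{-L}.
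$$

If $t_L>T$, then $W$ is at distance less than $H$ from a step path with fewer than $L$ jumps, each smaller than $H+1\le2H$. Therefore $\|W\|_{(L)}<2LH+2LH$. ∎

For a fixed text, the cluster walk is such a martingale, and it is the same throughout $\mathcal B_f(x^T)$. Thus $\beta_0^f\le e^{-L}\le\alpha$. The same invariance lets us bound the MD error on the unattacked output.

### C.2 The Random Score

For a finitely supported signed measure $\nu$ on the sphere, write $\nu(g)=\sum_u\nu_ug(u)$ and $\|\nu\|_1=\sum_u|\nu_u|$.

**Lemma 3.** *If $\|\nu\|_1\le T$ and $s_0=\|\sum_u\nu_uu\|_2\ge1$, then $\Pr(|\nu(\theta)|\ge s_0/128)\ge7/8$.*

*Proof.* Let $s_j$ be the standard deviation of $\nu(g_j)$. This agrees with the definition of $s_0$, and $s_j\le T$ for all $j$. So there is a first $j\le R$ with $s_{j+1}\le2s_j$, and it satisfies $s_j\ge2^js_0$.

Condition on all layers other than $g_j$. For a constant $c$,

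$$
8\cdot2^j\,\nu(\theta)=\nu(g_j)+c-\nu(\mathrm{tail}\circ g_j).
$$

The bound on the Gaussian density gives $\Pr(|\nu(g_j)+c|\le s_j/8)\le1/(4\sqrt{2\pi})<0.1$.

By construction, $\mathbb E\,\nu(\mathrm{tail}\circ g_j)^2=\sigma^2s_{j+1}^2\le4\sigma^2s_j^2$, where

$$
\sigma^2\le\frac{2e^{-8}}{\sqrt{2\pi}}\int_0^\infty y^2e^{-4y}\,dy<10^{-5}.
$$

Hence $\Pr(|\nu(\mathrm{tail}\circ g_j)|\ge s_j/16)<0.011$. Outside these two events, $|\nu(\theta)|\ge2^{-j}s_j/128\ge s_0/128$. ∎

### C.3 From Covariance to Detection

Let $M_t\in\mathbb R^{K\times d}$ have $k$th row

$$
\sum_xQ_t(x)\bigl(\mathbf 1\{f(x)=k\}-Q_t^f(k)\bigr)\,u_t(x).\tag{6}
$$

For a given model, $u_t$ and $M_t$ are functions of $X^{t-1}$ alone.

**Lemma 4.** *Let $\rho\in(0,1]$. Suppose that every possible output has $L$ disjoint time intervals $I$ with $\|\sum_{t\in I}M_t\|_F\ge\rho T/L$. If $T\ge2\cdot6144^2K\log(2eK)L/\rho^2$, then $\beta_1^f\le1/3$.*

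*Proof.* Let $D$ be the sum of the conditional mean increments of the cluster walk $W$, in the filtration generated by $(\theta,\zeta^t,X^t)$. By (3), the $k$th coordinate of $D_t-D_{t-1}$ is one half of (6), with $u_t(x)$ replaced by $\theta(u_t(x))$.

Condition on $X^T$, which leaves the law of $\theta$ unchanged. On each of the $L$ intervals, some row of $\sum_{t\in I}M_t$ has norm at least $s=\rho T/(L\sqrt K)\ge1$. That row equals $\sum_u\nu_uu$ for a measure with $\|\nu\|_1\le T$. The corresponding coordinate of $D$ changes by $\nu(\theta)/2$ over the interval. By Lemma 3, this change has magnitude at least $s/256$ with probability at least $7/8$.

By Markov's inequality, with probability at least $3/4$ this happens on at least half of the intervals. In that case

$$
\|D\|_{(L)}\ge\frac{\rho T}{512\sqrt K}\ge12LH.
$$

Unconditionally, Lemma 2 applies to $(W-D)/2$. So $\|W-D\|_{(L)}<8LH$ except with probability $e^{-L}$. By the triangle inequality, the MD error is at most $1/4+e^{-3}<1/3$. ∎

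### C.4 Rescaling Supplies the Intervals

We verify the hypothesis of Lemma 4 with $\rho=p\delta/(48d)$. Fix a possible output and a normalized matrix $C$ that represents $f$ with margin at least $\mu$. Put $C_t=CA_t/\|CA_t\|_F$. On active steps let

$$
\lambda_t=\sum_xQ_t(x)\,\|C_tu_t(x)\|_2\in[0,1],
$$

and on idle steps let $\lambda_t=0$.

**(a) Margin gives signal.** The vector $y(x)=C_tu_t(x)$ is a positive multiple of $C\phi(x)$. Its coordinates sum to zero, and the largest has index $f(x)$. Therefore

$$
\langle C_t,M_t\rangle=\sum_xQ_t(x)\sum_kQ_t^f(k)\bigl(y_{f(x)}(x)-y_k(x)\bigr)\ge0.
$$

Since $y\perp\mathbf 1$, we have $\|y_{f(x)}\mathbf 1-y\|_1\ge\|y_{f(x)}\mathbf 1-y\|_2\ge\|y\|_2$. So on every $\delta$-spread step,

$$
\langle C_t,M_t\rangle\ge\delta\lambda_t.\tag{7}
$$

**(b) The total margin is large.** Let $B=A_{T+1}A_{T+1}^\top$. On active steps $\operatorname{tr}\Sigma_t=1$, so $\det(I+\eta\Sigma_t)\ge1+\eta\ge e^{\eta/2}$. Thus $\det B\ge e^{\eta pT/2}=e^{6dL}$, and the AM–GM inequality gives $\operatorname{tr}B\ge de^{6L}$.

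Each $A_tu_t(x)$ is a multiple of $\phi(x)$. It follows that $B=I+\sum_x\kappa_x\phi(x)\phi(x)^\top$, with $\kappa_x\ge0$ and $\sum_x\kappa_x\ge e^{6L}-1$. As $e^{-L}\le\mu\le1$,

$$
\|CA_{T+1}\|_F^2=\operatorname{tr}(CBC^\top)\ge1+\mu^2(e^{6L}-1)\ge e^{4L}.
$$

On the other hand,

$$
\frac{\|CA_{t+1}\|_F^2}{\|CA_t\|_F^2}=1+\eta\operatorname{tr}(C_t\Sigma_tC_t^\top)\le e^{\eta\lambda_t}.
$$

Hence $\sum_t\eta\lambda_t\ge4L$.

**(c) Margin bounds motion.** Let $E_t=(I+\eta\Sigma_t)^{1/2}-I$. Then $E_t^2\preceq\eta^2\Sigma_t^2/4$. The matrix $C_t+C_tE_t$ has Frobenius norm at least one, so $C_{t+1}$ is its projection onto the unit ball. This projection is nonexpansive and fixes $C_t$. Therefore

$$
\|C_{t+1}-C_t\|_F\le\|C_tE_t\|_F\le\frac\eta2\|C_t\Sigma_t\|_F\le\frac{\eta\lambda_t}{2}.\tag{8}
$$

**(d) Choosing the intervals.** Give step $t$ the mass $\eta\lambda_t\le1$. By (b), a greedy cut produces $2L$ disjoint intervals, each of mass in $[1,2)$. The steps that are not $\delta$-spread have total mass at most $\eta pT/(24d)=L/2$. So at least $L$ of the intervals carry mass at least $1/2$ on $\delta$-spread steps.

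Take such an interval $[a,b]$, and put $S_t=\sum_{s=a}^tM_s$. Using (a), summation by parts and (8),

$$
\frac{\delta}{2\eta}\le\sum_{t=a}^b\langle C_t,M_t\rangle
=\langle C_b,S_b\rangle+\sum_{t=a}^{b-1}\langle C_t-C_{t+1},S_t\rangle
\le2\max_{a\le t\le b}\|S_t\|_F.
$$

Some initial segment of the interval therefore has $\|S_t\|_F\ge\delta/(4\eta)=\rho T/L$. Lemma 4 completes the proof of Theorem 3. ∎

## Appendix D. Proof of Theorem 1

**Upper bounds.** A finite family of linear maps has a positive minimum margin. Theorem 3 with $p=1$ thus gives $\tau=O(d^2)$.

For the other two bounds, omit (G4), so that $u_t=\phi$ and $C_t=C$. By (7), a map of margin $\mu$ has $\langle C,M_t\rangle\ge\delta\mu$ at every step. Using $L$ intervals of length $\lfloor T/L\rfloor$, Lemma 4 applies with $\rho=\delta\mu/2$. The price is then $O(\mu^{-2})$.

In the embedding $\phi(x)=e_x\in\mathbb R^V$, every map is linear with margin $V^{-1/2}$: take $C_{k,x}$ proportional to $\mathbf 1\{f(x)=k\}-1/K$. The generator may use this embedding in place of the given one, so $\tau=O(V)$.

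Likewise, a single map $f$ has margin $K^{-1/2}$ in the embedding $\phi(x)=e_{f(x)}$. Giving each map its own consecutive block of text, with fresh randomness, yields $\tau=O(m)$.

**Lower bound.** Let $M=\min\{m,d^2,V\}$, and let $q$ be the power of two in $[K,2K)$. The models $Q^Z$ are then $\delta$-spread.

Suppose that $M\ge4q^4$. Choose the largest $s\ge1$ with $q^s\le\sqrt M/(2q)$, and set $r=2s$. The instance of Theorem 2 has at most $m$ maps, at most $V$ tokens and dimension at most $d$. Pad it with zero coordinates and with duplicate tokens that are never emitted. Since $\mathrm{kl}(2/3\|\alpha)\ge\frac23\log(1/\alpha)-\log2$, inequality (2) gives

$$
\tau\ge\frac{2q^{2s}}{3(q-1)}\ge\frac{M}{6q^5}.
$$

If $M<4q^4$, use a single map that separates $K$ tokens equally spaced on a circle, together with the uniform model on those tokens. There are $K^T$ label sequences, and each is flagged with probability at most $\alpha$. Detection with probability $2/3$ therefore requires $\alpha K^T\ge2/3$. So $\tau\ge1/\log K=\Omega(M)$. ∎

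**Remark (fixed FA level).** The exponent $2$ does not depend on taking $\alpha\to0$. In Lemma 1, let $s=h^2\to\infty$. Then $d=q^{s(1+o(1))}$ and $\log(1/\mu)=d^{o(1)}$. For these families, Theorems 2 and 3 give $T^*(\mathcal F,\alpha)=d^{2+o(1)}$ at every fixed $\alpha\in(0,1/2]$.
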